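# The cost of online standardization in streaming logistic regression: sharp lower bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lalloué, Monnez and Albuisson proved that a stochastic gradient process for logistic regression converges when the covariates are standardized with running means and variances. We determine how accurate such processes can be. We assume a well-specified model, i.i.d. data with fourth moments, a fixed batch size and no active constraint. Let $H$ be the Fisher information and $Q$ the covariance that standardization induces on the coefficients. With step-sizes of order $n^{-\alpha}$, $1/2<\alpha<1$, the de-standardized averaged estimator has asymptotic covariance $H^{-1}+Q$. A recursive matrix-weighted average lowers this to the solution $P$ of the Riccati equation $PHP-P=Q$. We prove that $P$ is optimal in two senses. For every batch size, it bounds all linear gradient methods with deterministic coefficients that are consistent from every starting point and whose iterates have errors with summable fourth powers. For smooth covariate densities and a nonzero slope, it also gives the large-batch limit of the local minimax risk over all methods, linear or not, that see only the gradients and whose iterates converge. The resulting loss relative to maximum likelihood can be arbitrarily large. It disappears if each iterate is de-standardized before averaging.

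**KEYWORDS**

Data stream; Logistic regression; Lower bound; Online standardization; Riccati equation; Stochastic gradient

## 1. Introduction

### 1.1. Background

In a data stream, the means and variances of the covariates are not known in advance. Duarte, Monnez and Albuisson [4], for linear regression, and Lalloué, Monnez and Albuisson [6], for logistic regression, standardize each new batch with the statistics of the preceding ones. In [6], a stochastic gradient process is run on these data and averaged. The average is then converted to the original units with the latest statistics. The process is proved to converge almost surely, and batch sizes and step-sizes are compared experimentally against offline maximum likelihood.

On raw data, averaging attains the accuracy of maximum likelihood under standard conditions [9]. We show that this fails with online standardization, and we find how much can be recovered by changing the optimization method. The obstruction is that each update of the running statistics moves the parameter being estimated. Over the second half of a stream of $N$ observations, this movement is of order $N^{-1/2}$, like the statistical error itself.

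Subsection 1.2 formulates the problem and Subsection 1.3 reviews related work. Section 2 states the limit laws and the two lower bounds. Section 3 evaluates them on examples and Section 4 concludes. The proofs are in Appendices A, B and C.

### 1.2. Formulation of the problem

We write $A'$ for the transpose of $A$, $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for convergence in law.

The observations are i.i.d. copies of $(R^1,\dots,R^p,S)\in\mathbb R^p\times\{0,1\}$. Let $Z=(Z^1,\dots,Z^p,1)'$, where $Z^j$ is $R^j$ standardized with its true mean and variance. The model is
$$\mathbb P(S=1\mid Z)=h(Z'\theta),\qquad h(x)=(1+e^{-x})^{-1},\qquad \dot h=h(1-h).$$
As in [6], we assume throughout:

**(H1)** The variables $R^1,\dots,R^p$ have finite fourth moments and satisfy no affine relation.

Step $k$ uses a batch $I_k$ of $m$ new observations, so $n$ steps use $N=nm$ observations. Let $u_k^j$ and $1+u_k^{p+j}$ be the empirical mean and standard deviation of $Z^j$ over the first $k-1$ batches, using the unbiased variance. Fixed default values are used at the a.s. finitely many steps where these are undefined or the standard deviation vanishes. The online standardized vector is $\widetilde Z_i=A_kZ_i$ for $i\in I_k$, where
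$$\widetilde Z_i^j=\frac{Z_i^j-u_k^j}{1+u_k^{p+j}}\quad(j\le p),\qquad \widetilde Z_i^{p+1}=1 .$$
At step $k$, a method chooses a point $X_k$ and receives the gradient
$$g_k=\frac1m\sum_{i\in I_k}g(X_k;\widetilde Z_i,S_i),\qquad g(x;z,s)=z\,(h(z'x)-s).$$

We have $Z_i'\theta=\widetilde Z_i'\theta_k$, where
$$\theta_k=(A_k')^{-1}\theta=\theta+Lu_k,\qquad Lu=\Big(\theta^1u^{p+1},\dots,\theta^pu^{2p},\ \sum_{j\le p}\theta^ju^j\Big)' .$$
The output $T_n$ of a method therefore has two natural errors:
$$e_n^\iota(T)=\sqrt N\,(T_n-\theta-\iota Lu_{n+1}),\qquad \iota\in\{0,1\}.\tag{1}$$
The error $e_n^0$ concerns the standardized coefficients. The error $e_n^1$ concerns the fitted regression function, since $e_n^1=\sqrt N(A_{n+1}'T_n-\theta)+o_P(1)$ whenever $T_n$ is consistent. Up to a fixed linear map, it is the error on the raw coefficients measured in [6, Subsection 3.3].

Define
$$\xi=Z(S-h(Z'\theta)),\qquad \psi(Z)=\Big(Z^1,\dots,Z^p,\tfrac{(Z^1)^2-1}2,\dots,\tfrac{(Z^p)^2-1}2\Big)',\qquad \eta=L\psi(Z),$$
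$$H=\operatorname{Cov}\xi=E[ZZ'\dot h(Z'\theta)],\qquad Q=\operatorname{Cov}\eta .$$
The matrix $H$ is positive definite, and $Q\ne0$ unless $\theta^1=\dots=\theta^p=0$. The vector $\xi$ is uncorrelated with every square integrable function of $Z$. Finally, put
$$\varphi(\lambda)=\frac{1+\sqrt{1+4\lambda}}2,\qquad P=H^{-1/2}\varphi\big(H^{1/2}QH^{1/2}\big)H^{-1/2},\qquad M=PH=\varphi(QH).$$
Then $P$ is the positive definite solution of
$$PHP-P=Q.\tag{2}$$
We set $P_1=P$ and $P_0=P+Q$.

### 1.3. Comparison with other formulations

**A.** For raw data, efficiency is attained by averaging [9] and by stochastic Newton methods [2]. Local minimax bounds for stochastic optimization are given in [3]. Those bounds allow access to the whole sample and do not detect the loss studied here. Polynomial-decay averaging [12] is strictly less efficient than uniform averaging on raw data [16]. Here a matrix version of it is optimal.

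**B.** Yu et al. [18] give nonasymptotic guarantees for stochastic gradients with nuisance parameters. Mokkadem and Pelletier [8] obtain efficiency for averaged two-time-scale processes whose two step-sizes decrease more slowly than $1/n$, which excludes running means. That averaging running means doubles their variance is familiar from forecast evaluation [17]. The same effect appears in Theorem 2.1(a).

**C.** Ross, Mineiro and Langford [11] and van Hasselt et al. [15] adjust the weights of a model when its normalization changes. The estimator (5) below uses this idea. Larsson [7] compares optimally tuned scaled and unscaled training, with known means and variances in the theoretical analysis.

**D.** Riccati lower bounds are classical in filtering, where the parameter moves according to a given state model [13]. Here the parameter is fixed. Its apparent movement is caused by the same observations that produce the gradients, so one must determine whether the gradients reveal it.

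To our knowledge, neither a limit law nor a sharp efficiency bound was available for the processes of [6].

## 2. Approach: optimal averaging and lower bounds

### 2.1. Definitions and results

The process of [6] is
$$X_{k+1}=\Pi(X_k-a_kg_k),\qquad \overline X_n=\frac1n\sum_{k\le n}X_k,\tag{3}$$
where $\Pi$ is the projection on a closed convex set $K$. Assume:

**(H2)** $\theta$ is interior to $K$, the sequence $(a_n)$ is nonincreasing, and $n^\alpha a_n$ has a finite positive limit for some $\alpha\in(1/2,1)$.

This covers both the variable and the piecewise constant step-sizes of [6].

We consider two other ways of averaging (3). Given matrices $M_n\to M$ a.s. and $V_0=X_1$, let
$$V_n=V_{n-1}+\frac{M_n}{n}(\overline X_n-V_{n-1}),\qquad T_n^*=V_n+M_n(\overline X_n-V_n).\tag{4}$$
Asymptotically, this gives $X_k$ the weight $n^{-1}M(k/n)^{M-I}$. Also let
$$T_n^\circ=(A_{n+1}')^{-1}\,\frac1n\sum_{k\le n}A_k'X_k .\tag{5}$$
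This amounts to converting each iterate to the original units before averaging.

**Theorem 2.1.** *Under H1 and H2, for every $m\geq1$ and $\iota\in\{0,1\}$:*

*(a)* $e_n^\iota(\overline X)\Rightarrow\mathcal N(0,H^{-1}+(2-\iota)Q)$;

*(b)* $e_n^\iota(T^*)\Rightarrow\mathcal N(0,P_\iota)$;

*(c)* $e_n^\iota(T^\circ)\Rightarrow\mathcal N(0,H^{-1}+(1-\iota)Q)$.

*Moreover, $\sum_k|X_k-\theta|^4<\infty$ a.s.*

The covariance in (c) is that of offline standardization followed by maximum likelihood.

**Remark 1.** One may take $M_n=\varphi(Q_nH_n)$. Here $H_n$ is the running mean of $\widetilde Z_i\widetilde Z_i'\dot h(\widetilde Z_i'X_k)$, $i\in I_k$, and $Q_n=L_n\Psi_nL_n'$, where $\Psi_n$ is the running mean of $\psi(\widetilde Z_i)\psi(\widetilde Z_i)'$ and $L_n$ is $L$ with $\overline X_n$ in place of $\theta$. These matrices converge by H1 and the strong law, since $A_k\to I$ and $X_k\to\theta$.

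Call a method *linear* if, started at $x$, it has the form
$$X_k=x-\sum_{j<k}C_{k,j}\,g_j,\qquad T_n=x-\sum_{j\le n}\widetilde C_{n,j}\,g_j,$$
with deterministic matrices that do not depend on $x$. The matrices may depend on the true distribution. Without projection, this class includes arbitrary deterministic step-sizes, preconditioners and momentum, followed by any deterministic matrix weights that sum to $I$.

**Theorem 2.2.** *Assume H1 and fix $m\ge1$. Consider a linear method such that, for every starting point, $\sum_k|X_k-\theta|^4<\infty$ a.s. and $T_n\to\theta$ in probability. Fix a starting point, $v\in\mathbb R^{p+1}$ and $\iota\in\{0,1\}$. Then every limit in law $\Xi$ of a subsequence of $v'e_n^\iota(T)$ satisfies*
$$E\,\Xi^2\ge v'P_\iota v .$$
*In particular, $\liminf_nE[(v'e_n^\iota(T))^2]\ge v'P_\iota v$.*

The limit law of (4), with $K=\mathbb R^{p+1}$ and $M_n=M$, attains this bound for all $v$ and both values of $\iota$ simultaneously.

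We now drop linearity and the rate condition. In a *gradient method*, $X_k$ is any measurable function of $g_1,\dots,g_{k-1}$ and an independent random seed, and $T_n$ is any measurable function of $g_1,\dots,g_n$ and the seed. We require only that $X_k\to\theta$ in probability when the parameter is $\theta$. Memory and computation are unlimited, and the law of $Z$ may be known.

Let $E_b$ denote expectation when the parameter is $\theta+b/\sqrt N$ and the law of $Z$ is unchanged. Under $E_b$, the error (1) is computed with this parameter, including in $L$. Let $\ell(x)=l(|Dx|)$, where $D$ is a matrix and $l\ge0$ is bounded, continuous and nondecreasing. The local minimax risk at batch size $m$ is
$$\mathcal R_m^\iota=\inf_{\text{gradient methods}}\ \sup_{c>0}\ \liminf_{n\to\infty}\ \sup_{|b|\le c}E_b\,\ell(e_n^\iota(T)).$$
Assume:

**(H3)** $(Z^1,\dots,Z^p)$ has a positive $C^1$ density $f$ with $E[|Z|^2|\nabla\log f(Z^1,\dots,Z^p)|^2]<\infty$, and $(\theta^1,\dots,\theta^p)\neq0$.

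**Theorem 2.3.** *Under H1 and H3:*

*(a) for $\iota\in\{0,1\}$, we have $\mathcal R_m^\iota\le E\,\ell(\mathcal N(0,P_\iota))$ for every $m$, and*
$$\lim_{m\to\infty}\mathcal R_m^\iota=E\,\ell(\mathcal N(0,P_\iota));$$

*(b) $\mathcal R_1^1=E\,\ell(\mathcal N(0,H^{-1}))$.*

### 2.2. Discussion and possible extensions

**A.** Let $\lambda_1,\dots,\lambda_{p+1}$ be the eigenvalues of $QH$. In suitable coordinates, the variances of $e_n^1$ relative to maximum likelihood are $1+\lambda_j$ for the process of [6] and $\varphi(\lambda_j)$ at the optimum. For $\lambda>0$,
$$1<\varphi(\lambda)<1+\lambda .$$
At $\lambda=1$, the factor $2$ can be lowered to the golden ratio. A large factor can be lowered to about its square root.

**B.** Equation (2) has a heuristic explanation. The target $\theta_k$ has increments of covariance about $Q/(mk^2)$, and each batch brings information $mH$. A Kalman filter with error covariance $P/(mk)$ must then satisfy $-P=-PHP+Q$.

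**C.** Theorem 2.3(b) shows that this heuristic can fail. When $m=1$, the gradient reveals $\widetilde Z_k$, and a nonlinear method can reconstruct the movement of the target. Theorem 2.2 shows that linear methods cannot exploit this. Theorem 2.3(a) shows that the advantage of all other gradient methods vanishes as the batch size grows.

**D.** The estimator (5) escapes both bounds because it uses the running statistics. An optimizer should therefore be given these statistics as well as the gradients.

**E.** We do not determine $\mathcal R_m^\iota$ at each finite $m$. Nor do we treat active constraints, or methods whose points $X_k$ do not converge to $\theta$.

## 3. Application

Take one symmetric covariate $Z^1$ with kurtosis $\kappa$, and $\theta=(\beta,0)'$. Then $H$ is diagonal and $Q=\beta^2\operatorname{diag}((\kappa-1)/4,\,1)$. The eigenvalues for the slope and the intercept are
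$$\lambda_1=\frac{\kappa-1}4\,\beta^2E[(Z^1)^2\dot h(\beta Z^1)],\qquad \lambda_2=\beta^2E[\dot h(\beta Z^1)] .$$
The three examples below satisfy H1 and H3.

### 3.1. Uniformly distributed risk

Suppose that $h(\beta Z^1)$ is uniform on $(0,1)$, so that $\beta Z^1$ has density $\dot h$. Then $\beta^2=\pi^2/3$ and $\kappa=21/5$. The identities $\int\dot h^2=1/6$ and $\int x^2\dot h(x)^2dx=(\pi^2-6)/18$ give Table 1.

**Table 1.** Asymptotic variance of $e_n^1$ relative to maximum likelihood.

| Coefficient | $\lambda$ | $\overline X_n$ | Lower bound and $T_n^*$ | $T_n^\circ$ |
|---|---|---|---|---|
| Slope | $2(\pi^2-6)/45$ | 1.17 | 1.15 | 1 |
| Intercept | $\pi^2/18$ | 1.55 | 1.39 | 1 |

### 3.2. Strong signal

For a Gaussian covariate, $\lambda_2\sim\beta/\sqrt{2\pi}$ as $\beta\to\infty$. The process of [6] loses a factor of order $\beta$ on the intercept, and the lower bound is of order $\sqrt\beta$.

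### 3.3. Outliers

Fix $\beta\ne0$ and take a standardized Student covariate with $\nu>4$ degrees of freedom. Then $\kappa=3+6/(\nu-4)$, while $E[(Z^1)^2\dot h(\beta Z^1)]$ has a positive limit as $\nu\downarrow4$. The two factors for the slope are therefore of orders $(\nu-4)^{-1}$ and $(\nu-4)^{-1/2}$. Thus the loss is unbounded under H1 even for a fixed $\theta$.

## 4. Conclusion

Online standardization preserves convergence but changes the attainable variance. For the methods of Theorem 2.2, and for those of Theorem 2.3 in the large-batch limit, the optimum is given by $PHP-P=Q$. It is attained by the recursive average (4). Full efficiency is recovered by de-standardizing before averaging, at a cost of $O(p)$ operations per step.

## Appendix A. Proof of the limit laws

Let $\mathcal F_k$ be generated by the first $k$ batches. The means of $\xi$ and $\eta$ over batch $k$ are $\bar\xi_k$ and $\bar\eta_k$. The letters $c,C$ denote positive constants. By H1, the law of the iterated logarithm and a Taylor expansion of the square root, a.s.
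$$|u_k|^2=O\Big(\frac{\log k}k\Big),\qquad Lu_k=\frac1{k-1}\sum_{j<k}\bar\eta_j+O\Big(\frac{\log k}k\Big).\tag{A1}$$

**Lemma A.1.** *Let $X_k$ be $\mathcal F_{k-1}$-measurable and $d_k=|X_k-\theta|+|u_k|$. Then*
$$g_k=H(X_k-\theta_k)-\bar\xi_k+\zeta_k+\rho_k,$$
*where $E[\zeta_k\mid\mathcal F_{k-1}]=0$ and $\rho_k$ is $\mathcal F_{k-1}$-measurable. On $\{|u_k|\le1/2\}$,*
$$|\rho_k|+E[|\zeta_k|^2\mid\mathcal F_{k-1}]\le Cd_k^2,\qquad E[|g_k|^4\mid\mathcal F_{k-1}]\le C .$$

*Proof.* The vector $g_k+\bar\xi_k$ is the batch mean of
$$A_kZ_i\big[h\big(Z_i'\theta+Z_i'A_k'(X_k-\theta_k)\big)-h(Z_i'\theta)\big]-(A_k-I)\xi_i .$$
The first two derivatives of $h$ are bounded, and $\|A_k-I\|\le C|u_k|$. Hence the conditional second moment of this vector is $O(d_k^2)$, and its conditional mean is
$$A_kHA_k'(X_k-\theta_k)+O(d_k^2)=H(X_k-\theta_k)+O(d_k^2).$$
The last bound follows from $|g(x;z,s)|\le|z|$. ∎

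**Lemma A.2.** *Let $w\in L^2([0,1];\mathbb R^{p+1})$ satisfy $\int_0^1w=v$, and put $W(t)=\int_t^1w(r)\,dr/r$. Then*
$$\mathcal V_\iota(w):=\int_0^1\big[w'H^{-1}w+(W-\iota v)'Q(W-\iota v)\big]dt\ \ge\ v'P_\iota v,$$
*with equality for $w_*(t)=M't^{M'-I}v$.*

*Proof.* By Hardy's inequality $W\in L^2$, and by Fubini's theorem $\int W=v$. Thus $\mathcal V_1=\mathcal V_0-v'Qv$, and it suffices to treat $\iota=0$.

The matrix $M$ is diagonalizable with eigenvalues at least $1$, so $w_*$ is bounded and $\int w_*=v$. By (2), $Q=P(M'-I)$. Therefore $QW_*(t)=PM'(I-t^{M'-I})v$, and
$$H^{-1}w_*(t)+\frac1t\int_0^tQW_*=Pt^{M'-I}v+PM'v-Pt^{M'-I}v=P_0v .$$
By Fubini's theorem again, the bilinear form associated with $\mathcal V_0$ takes the value $v'P_0\int w=v'P_0v$ at $(w_*,w)$, and also at $(w_*,w_*)$. This form is nonnegative on $w-w_*$, which gives the claim. ∎

*Proof of Theorem 2.1.* **Part 1.** Rate of convergence.

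Theorem 2.1 of [6] states that $X_n\to\theta$ a.s. under H1, provided that $\theta\in K$, $\sum a_n=\infty$, $\sum a_n/\sqrt n<\infty$ and $\sum a_n^2<\infty$. These conditions follow from H2. Put $\delta_n=X_n-\theta$.

The projection is nonexpansive, and
$$|\delta-ag|^4\le|\delta|^4-4a|\delta|^2\delta'g+C(a^2|\delta|^2|g|^2+a^4|g|^4).$$
For small $d_n$, Lemma A.1 gives $E[g_n\mid\mathcal F_{n-1}]=H\delta_n+O(|u_n|+|\delta_n|^2)$. Also $|u_n|^4=o(a_n^2)$ by (A1). By Young's inequality, a.s. for all large $n$,
$$E[|\delta_{n+1}|^4\mid\mathcal F_{n-1}]\le(1-2ca_n)|\delta_n|^4+Ca_n^3 .$$
Choose $\gamma$ with $\max(\alpha,4\alpha-2)<\gamma<3\alpha-1$, and let $z_n=n^\gamma|\delta_n|^4$. Since $1/n=o(a_n)$,
$$E[z_{n+1}\mid\mathcal F_{n-1}]\le z_n-ca_nz_n+\beta_n,$$
where $\beta_n\ge0$ is $\mathcal F_{n-1}$-measurable and $\sum\beta_n<\infty$ a.s. The finitely many exceptional steps are absorbed in $\beta_n$. Under these conditions, the Robbins–Siegmund lemma [10] states that $z_n$ converges and $\sum a_nz_n<\infty$ a.s. Consequently
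$$\sum_nd_n^4<\infty,\qquad|\delta_n|=o(n^{1/2-\alpha})\quad\text{a.s.}\tag{A2}$$

**Part 2.** Expansion of the partial sums.

Since $\theta$ is interior to $K$, the projection is eventually inactive. Then
$$H(X_k-\theta_k)=\frac{\delta_k-\delta_{k+1}}{a_k}+\bar\xi_k-\zeta_k-\rho_k .$$
Put $b_k=1/a_k$ and $q=1/(2\alpha)<1$. By (A2), $\delta_k=o(b_k^{q-1})$. By monotonicity, $\sum_{k\le n}b_k^{q-1}(b_k-b_{k-1})\le b_n^q/q=O(\sqrt n)$. Summation by parts shows that the first term on the right has partial sums $o(\sqrt n)$.

By (A2) and the Cauchy–Schwarz inequality, $\sum_{k\le n}d_k^2=o(\sqrt n)$ and $\sum d_k^2/k<\infty$. The first relation controls $\sum\rho_k$. The second shows that $\sum\zeta_k/\sqrt k$ converges, so Kronecker's lemma applies. Hence
$$\sum_{k\le n}(X_k-\theta_k)=H^{-1}\sum_{k\le n}\bar\xi_k+o(\sqrt n)\quad\text{a.s.}\tag{A3}$$

Let $B_\xi,B_\eta$ be independent Brownian motions with covariances $H,Q$. By (A1), (A3) and Donsker's theorem, jointly with $\sqrt NLu_{n+1}\Rightarrow B_\eta(1)$,
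$$\frac{\sqrt N}n\sum_{k\le nt}\delta_k\ \Rightarrow\ Y(t)=H^{-1}B_\xi(t)+\int_0^t\frac{B_\eta(r)}r\,dr$$
as processes on $[0,1]$. The singularity at $0$ is harmless: after normalization, the linear terms of (A1) with $k\le\varepsilon n$ have total expected norm $O(\sqrt\varepsilon)$. For bounded $w$ with $\int w=v$,
$$\int_0^1w'dY-\iota v'B_\eta(1)\sim\mathcal N(0,\mathcal V_\iota(w)).\tag{A4}$$

**Part 3.** The three estimators.

For (a), take $w=v$ in (A4), so that $W(t)=-v\log t$.

For (c), note that $A_k'X_k-\theta=X_k-\theta_k+O(d_k^2)$. By (A3), $e_n^\iota(T^\circ)\Rightarrow H^{-1}B_\xi(1)+(1-\iota)B_\eta(1)$.

For (b), put $\Pi_{n,k}=(I-M_n/n)\cdots(I-M_{k+1}/(k+1))$. Then
$$V_n-\theta=\Pi_{n,0}(V_0-\theta)+\sum_{k\le n}\Pi_{n,k}\frac{M_k}k(\overline X_k-\theta).$$
The matrix $M$ is self-adjoint for the inner product $x'Hy$, with eigenvalues at least $1$. Hence, a.s., $\sup_{1\le k\le n<\infty}(n/k)^{3/4}\|\Pi_{n,k}\|<\infty$ and $\Pi_{n,\lfloor nt\rfloor}\to t^M$ uniformly on each $[\varepsilon,1]$.

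By (A1) and (A3), $\overline X_k-\theta$ is the sum of a term that is $O(k^{-1/2})$ in $L^2$ and a term that is $o(k^{-1/2})$ a.s. Thus the indices $k\le\varepsilon n$ contribute $O_P(\varepsilon^{1/4})$ to $\sqrt N(V_n-\theta)$, and the initial term is negligible. It follows that $\sqrt N(V_n-\theta)\Rightarrow\int_0^1Mt^{M-2I}Y(t)\,dt$, jointly with the limits above. Therefore
$$\sqrt N(T_n^*-\theta)\Rightarrow MY(1)-\int_0^1(M-I)Mt^{M-2I}Y(t)\,dt=\int_0^1Mt^{M-I}dY(t).$$
Now apply (A4) and the equality case of Lemma A.2. ∎

## Appendix B. Proof of the lower bound for linear methods

We use the following fact here and in Appendix C.

**Lemma B.1.** *Let $Y_i$ be i.i.d. centered square integrable vectors. The squares of the finite sums $\sum c_i'Y_i$ with deterministic coefficients and variance at most $1$ are uniformly integrable.*

*Proof.* We may assume $\operatorname{Cov}Y_1=I$, so that $\sum|c_i|^2\le1$. Split $Y_i$ into a bounded centered part and a centered part of small variance. The first part gives sums with bounded fourth moments. The second gives sums of uniformly small variance. ∎

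*Proof of Theorem 2.2.* We work along a subsequence on which $v'e_n^\iota\Rightarrow\Xi$.

**Part 1.** Representation of the output.

Put $y_k=X_k-H^{-1}g_k$, so that $g_k=H(X_k-y_k)$. By induction, $X_k-x$ is a linear function of the $y_j-x$, $j<k$. Hence there are deterministic vectors $w_{n,k}$, independent of $x$, such that
$$v'(T_n-\theta)=\Big(v-\sum_{k\le n}w_{n,k}\Big)'(x-\theta)+\sum_{k\le n}w_{n,k}'(y_k-\theta).\tag{B1}$$
By Lemma A.1, (A1) and the hypothesis, for $k\ge2$,
$$y_k-\theta=H^{-1}\bar\xi_k+\frac1{k-1}\sum_{j<k}\bar\eta_j-H^{-1}\zeta_k+r_k,\tag{B2}$$
where $\sum|r_k|^2<\infty$ and $E[|\zeta_k|^2\mid\mathcal F_{k-1}]\to0$ a.s.

**Part 2.** Removal of the remainders.

Along any further subsequence, let $J_n\to\infty$ with $J_n\le\sqrt n$. Put $W_{n,k}=\sum_{k<j\le n}w_{n,j}/(j-1)$ and
$$\Lambda_n=\sqrt N\sum_{J_n<k\le n}\big[w_{n,k}'H^{-1}\bar\xi_k+(W_{n,k}-\iota v/n)'\bar\eta_k\big].$$
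Its variance is
$$s_n^2=n\sum_{J_n<k\le n}\big[w_{n,k}'H^{-1}w_{n,k}+(W_{n,k}-\iota v/n)'Q(W_{n,k}-\iota v/n)\big].\tag{B3}$$
In particular, $n\sum_{k>J_n}|w_{n,k}|^2\le Cs_n^2$. By the Cauchy–Schwarz inequality, $\sqrt N\sum_{k>J_n}w_{n,k}'r_k=o(s_n)$ a.s. The corresponding martingale sum in $\zeta_k$ has conditional variance $o(s_n^2)$ a.s., so it is $o_P(s_n)$ by stopping. Thus
$$v'e_n^\iota=\Phi_n+\Lambda_n+o_P(1+s_n),$$
where $\Phi_n$ is $\mathcal F_{J_n}$-measurable and hence independent of $\Lambda_n$.

Suppose that $s_n\to\infty$ along a subsequence. Then $(\Phi_n+\Lambda_n)/s_n\to0$ in probability. By independence, every limit law of $\Lambda_n/s_n$ is degenerate. By Lemma B.1 it has variance $1$, a contradiction. So $(s_n)$ is bounded.

It follows that $(\Phi_n,\Lambda_n)$ is tight. Its limit points have independent components, and Lemma B.1 preserves the mean and variance of the second component. Therefore
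$$E\,\Xi^2\ge\liminf s_n^2.\tag{B4}$$

**Part 3.** The weights have total mass $v$.

There is a fixed $J\geq1$ such that $n\sum_{k>J}|w_{n,k}|^2$ is bounded. Otherwise we could choose increasing indices $n_j\ge j^2$ with $n_j\sum_{k>j}|w_{n_j,k}|^2\ge j$. This would contradict Part 2 with $J_{n_j}=j$.

For every starting point, (B2) now gives $\sum_{k>J}w_{n,k}'(y_k-\theta)\to0$ in probability. Indeed, the martingale terms have conditional variance $O(1/n)$. The other terms are $O(n^{-1/2}\log n)$ by (A1) and the Cauchy–Schwarz inequality. Consistency and (B1) yield, for every $x$,
$$\Big(v-\sum_{k\le n}w_{n,k}\Big)'(x-\theta)+\sum_{k\le J}w_{n,k}'(y_k-\theta)\to0\quad\text{in probability}.$$

The randomness of the labels alone gives $\operatorname{Cov}(g_k\mid\mathcal F_{k-1})\ge A_kHA_k'/m>0$. Hence the constant $1$ and the coordinates of $y_1,\dots,y_J$ are linearly independent random variables. All the coefficients in the last display must therefore tend to $0$. Since $x$ is arbitrary, $\sum_{k>J}w_{n,k}\to v$. Taking $J_n=\lfloor\sqrt n\rfloor$, the Cauchy–Schwarz inequality also gives $\sum_{k>J_n}w_{n,k}\to v$.

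**Part 4.** Passage to the limit.

The step functions $w_n(t)=n\,w_{n,\lceil nt\rceil}\mathbf 1\{\lceil nt\rceil>J_n\}$ are bounded in $L^2$. Take a subsequence realizing $\liminf s_n^2$ on which they converge weakly to some $w$. Then $\int w=v$ and $nW_{n,\lceil nt\rceil}\to W(t)$ for every $t>0$.

Apply weak lower semicontinuity to the first term of (B3) and Fatou's lemma to the second. This gives $\liminf s_n^2\ge\mathcal V_\iota(w)$, and (B4) and Lemma A.2 prove the first assertion. The second follows from tightness and Fatou's lemma. ∎

## Appendix C. Proof of the minimax theorem

Define the location and scale scores $\chi^j=\partial_j\log f$ and $\chi^{p+j}=1+z^j\partial_j\log f$ for $j\le p$. Put $\omega=(\psi,\chi)$ and $\mathcal I=\operatorname{Cov}\chi$. By H1 and H3, $\omega(Z)$ is square integrable. Integration by parts gives
$$E\,\omega=0,\qquad E[\psi\chi']=-I.\tag{C1}$$
Also, $\omega$ is uncorrelated with $\xi$.

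The first lemma shows that the gradient of a large batch hardly predicts its covariate statistics. It uses the splitting technique of central limit theorems in total variation; see [1].

**Lemma C.1.** *Let $G_m(x)=\sum_{i\le m}g(x;Z_i,S_i)$ and $\Omega=m^{-1/2}\sum_{i\le m}\omega(Z_i)$. Then*
$$\gamma_m(x):=E\big|E[\Omega\mid G_m(x)]\big|^2\to0\qquad\text{as }(m,x)\to(\infty,\theta).$$

*Proof.* Consider $g(x;z_1,0)+g(x;z_2,1)$ as a function of the $2p$ free coordinates of $z_1,z_2$. Take $x=\theta$ and set these coordinates to $0$. The derivatives with respect to $z_1$ and $z_2$ in a direction $e\in\mathbb R^p$ are
$$\Big(h_0e,\ \dot h_0\sum_j\theta^je^j\Big)\quad\text{and}\quad\Big((h_0-1)e,\ \dot h_0\sum_j\theta^je^j\Big),$$
where $h_0=h(\theta^{p+1})$ and $\dot h_0=\dot h(\theta^{p+1})$. By H3, these vectors span $\mathbb R^{p+1}$.

The inverse function theorem with parameter $x$ and the positivity of $f$ now show that the law of $G_2(x)$ dominates a fixed multiple of Lebesgue measure on a fixed ball, for all $x$ near $\theta$. This law can thus be written $\pi_0\nu+(1-\pi_0)\nu_x$. Here $\pi_0>0$, and $\nu$ is a fixed law whose density has a smooth, compactly supported square root.

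The squared Hellinger distance between $\nu$ and its translate by $y$ is at most $C|y|^2$. Translating each of $j$ independent copies by $y/j$ shows that $\nu^{*j}$ is within $C|y|/\sqrt j$ in total variation of its translate by $y$.

Fix $\delta\in(0,1/2)$. Write $G_m(x)=G^{(1)}+G^{(2)}$ and $\Omega=\Omega^{(1)}+\Omega^{(2)}$, where the second terms come from the last $\lfloor\delta m\rfloor$ pairs of observations. With probability tending to $1$, at least $\pi_0\delta m/2$ of the pair sums are drawn from $\nu$. So, uniformly over measurable $\Phi$ with $|\Phi|\le1$, the function
$$y\mapsto E\,\Phi\big(\sqrt m\,y+EG^{(1)}+G^{(2)}\big)$$
is within $o(1)$ in supremum norm of a function bounded by $1$ with Lipschitz constant $C/\sqrt\delta$.

Since $g(x;Z,S)\to-\xi$ in $L^2$, the pair $\big(\Omega^{(1)},(G^{(1)}-EG^{(1)})/\sqrt m\big)$ converges in law, with its second moments, to two independent centered Gaussian vectors. Hence $E[\Omega^{(1)}\Phi(G_m(x))]\to0$ uniformly in $\Phi$. Moreover $E|\Omega^{(2)}|\le C\sqrt\delta$. As $\delta$ is arbitrary, $E[\Omega\mid G_m(x)]\to0$ in $L^1$. Lemma B.1 upgrades this to $L^2$. ∎

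**Lemma C.2.** *Let $(q_t)$ be positive densities, differentiable in quadratic mean at $0$, with score $\dot q$ and information $\mathcal J$. Let each $Y_i$ have density $q_0$ and be independent of the past. If the $t_i$ are predictable and $\sqrt N\max_{i\le N}|t_i|=O_P(1)$, then*
$$\sum_{i\le N}\log\frac{q_{t_i}}{q_0}(Y_i)=\sum_{i\le N}t_i'\dot q(Y_i)-\frac12\sum_{i\le N}t_i'\mathcal Jt_i+o_P(1).$$

*Proof.* We follow [14, Theorem 7.2]. By truncation, assume $\sqrt N|t_i|\le C$. Write
$$x_i=2\big(\sqrt{q_{t_i}/q_0}\,(Y_i)-1\big)=t_i'\dot q(Y_i)+r_i .$$
Conditionally on the past, and uniformly in $i$, we have $Er_i^2=o(1/N)$ and $Er_i=-\frac14Ex_i^2=-\frac14t_i'\mathcal Jt_i+o(1/N)$. Up to $o_P(1)$, it follows that $\sum r_i=-\frac14\sum t_i'\mathcal Jt_i$ and $\sum x_i^2=\sum t_i'\mathcal Jt_i$. Also $\max|x_i|=o_P(1)$. The expansion $2\log(1+x/2)=x-x^2/4+o(x^2)$ concludes the proof. ∎

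*Proof of Theorem 2.3.* **Part 1.** The upper bound, and the case $m=1$.

Use (3) and (4) with $K=\mathbb R^{p+1}$, $a_n=n^{-2/3}$ and $M_n=M$. Let $b_n\to b$. The log-likelihood ratio of $\theta+b_n/\sqrt N$ to $\theta$ converges to $b'B_\xi(1)-b'Hb/2$, jointly with the limits of Appendix A. Its covariance with the limit of $e_n^\iota(T^*)$ is $\int_0^1Mt^{M-I}b\,dt=b$. By Le Cam's third lemma, the error centered at the alternative still converges to $\mathcal N(0,P_\iota)$. This proves the inequality in (a). The same argument applies to $e_n^1(T^\circ)$, with limit $\mathcal N(0,H^{-1})$.

Fix $j\le p$. Put $\sigma_k=1+u_k^{p+j}$, and let $\widetilde\psi_k$ be the batch mean of $\psi(\widetilde Z_i)$. Under H3, the running statistics satisfy, for $k\ge3$,
$$u_{k+1}^j=u_k^j+\frac{\sigma_k\widetilde\psi_k^j}k,\qquad \frac{\sigma_{k+1}^2}{\sigma_k^2}=1+\frac m{km-1}\Big(2\widetilde\psi_k^{p+j}-\frac{(\widetilde\psi_k^j)^2}k\Big).\tag{C2}$$
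When $m=1$, we have $\widetilde Z_k=g_k/g_k^{p+1}$. By (C2), the gradients then determine $A_kA_{n+1}^{-1}$ for $3\le k\le n$. So (5), without its first two terms, is a gradient method. This gives the upper bound in (b).

The reverse inequality is the local asymptotic minimax theorem [14, Theorem 8.11]: every estimator based on the whole sample has local risk at least $E\,\ell(\mathcal N(0,H^{-1}))$. Apply it to $T_n-Lu_{n+1}$.

It remains to prove that $\liminf_m\mathcal R_m^\iota\ge E\,\ell(\mathcal N(0,P_\iota))$.

**Part 2.** A reference measure.

We use the reference probability method of filtering [19]. Fix $\varepsilon\in(0,1/2)$, put $k_0=\lfloor\varepsilon n\rfloor$, and give $b$ the prior $\mathcal N(0,I/\varepsilon)$. Define $\mathbb P^*$ by making the following independent:

- the variable $b$ and the seed;
- the first $k_0$ batches, with their law under $\theta$;
- the *standardized* observations $(\widetilde Z_i,S_i)$ of the later batches, each with the law of $(Z,S)$ under $\theta$.

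The data are recovered recursively by $Z_i=A_k^{-1}\widetilde Z_i$. Let $\mathcal L_n$ be the likelihood ratio of the true law, given $b$, to $\mathbb P^*$. For $t\in[\varepsilon,1]$, put
$$\Delta_n=\frac1{\sqrt N}\sum_{i\le k_0m}\xi_i,\qquad U_n(t)=\sqrt N\,u_{\lfloor nt\rfloor+1},\qquad B_n(t)=\frac1{\sqrt N}\sum_{k_0<k\le nt}\ \sum_{i\in I_k}(\psi,\chi,\xi)(\widetilde Z_i,S_i).$$

Fix $m$ and work under $\mathbb P^*$. Then $(\Delta_n,U_n(\varepsilon),B_n)\Rightarrow(\Delta,U(\varepsilon),B)$, with three independent components. Here $\Delta\sim\mathcal N(0,\varepsilon H)$ and $U(\varepsilon)\sim\mathcal N(0,\operatorname{Cov}\psi/\varepsilon)$. The process $B=(B_\psi,B_\chi,B_\xi)$ is a Brownian motion with $B(\varepsilon)=0$ and the covariance of $(\psi,\chi,\xi)$.

The vectors $\widetilde\psi_k$, $k>k_0$, are i.i.d., centered and square integrable. By (C2), the increments of $\log\sigma_k$ are $\widetilde\psi_k^{p+j}/k$, up to remainders of total size $O_P(1/n)$. In particular, $\max_{k_0<k\le n+1}|\sigma_k-1|=O_P(n^{-1/2})$. By stopping, the martingale $\sum(\sigma_k-1)\widetilde\psi_k^j/k$ is uniformly $o_P(n^{-1/2})$. Hence, jointly,
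$$U_n\Rightarrow U,\qquad U(t)=U(\varepsilon)+\int_\varepsilon^t\frac{dB_\psi(r)}r .$$

Under the true law and given the past, a standardized observation of batch $k$ has density $q_{u_k,\vartheta_k}$, where $\vartheta_k=(A_k')^{-1}(\theta+b/\sqrt N)$ and
$$q_{u,\vartheta}(z,s)=f\big((u^j+(1+u^{p+j})z^j)_{j\le p}\big)\prod_{j\le p}(1+u^{p+j})\ h(z'\vartheta)^s(1-h(z'\vartheta))^{1-s}.$$
The square root of this density is $C^1$ in the parameters, and its information is finite and continuous by H3. These conditions imply differentiability in quadratic mean [14, Lemma 7.6]. The score at $(0,\theta)$ is $(\chi,\xi)$. Also $\sqrt N(\vartheta_k-\theta)=b+\sqrt NLu_k+o_P(1)$, uniformly in $k_0<k\le n$.

By [5, Theorem 2.2], if adapted processes $(U_n,B_n)$ converge jointly and the $B_n$ are martingales with bounded variance, then $\int U_n(t-)\,dB_n$ converges jointly with them to $\int U\,dB$. Apply Lemma C.2 to the first $k_0$ batches and to the later ones. We obtain
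$$(b,\Delta_n,U_n,B_n,\mathcal L_n)\Rightarrow(b,\Delta,U,B,\mathcal L),\tag{C3}$$
where, with $y=b+LU$,
$$\log\mathcal L=b'\Delta-\frac\varepsilon2b'Hb+\int_\varepsilon^1(U'dB_\chi+y'dB_\xi)-\frac12\int_\varepsilon^1(U'\mathcal IU+y'Hy)\,dt .$$
The limit law does not depend on $m$.

The same convergence holds with $b$ fixed at $0$. Since $\mathcal L>0$, the measure $\mathbb P^*$ is contiguous to the true law under $\theta$. Every gradient method therefore satisfies
$$E^*\frac1n\sum_{k\le n}\min(1,|X_k-\theta|)\to0.\tag{C4}$$

**Part 3.** What the gradients reveal.

For each $m$, choose a method whose local risk is at most $\mathcal R_m^\iota+1/m$. Since $\ell$ is bounded, the lower limit in $n$ of its Bayes risk obeys the same bound. We can thus choose $n=n(m)\ge m$ such that:

- $E^*[\mathcal L_n\ell(e_n^\iota)]\le\mathcal R_m^\iota+2/m$;
- the two laws in (C3) are within $1/m$ in Prokhorov distance;
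- the expectation in (C4) is at most $1/m$.

From now on $m\to\infty$, with $n=n(m)$. For $k\ge k_0$, let $\mathcal G_k$ be generated by $b$, the seed, the first $k_0$ batches and $g_1,\dots,g_k$. The variables $T_n$, $\Delta_n$ and $U_n(\varepsilon)$ are $\mathcal G_n$-measurable. So is the process
$$\frac m{\sqrt N}\sum_{k_0<k\le nt}\big(E^*[g_k\mid\mathcal G_{k-1}]-g_k\big).$$
It differs from the $\xi$-component of $B_n$ by a martingale with variance at most $Cn^{-1}\sum_kE^*\min(1,|X_k-\theta|^2)$, which tends to $0$.

We claim that the $\omega$-component of $B_n$ is asymptotically independent of $\mathcal G_n$. Let $c(\cdot)$ be a vector-valued step function, and put
$$Y_k=\frac1{\sqrt N}\,c(k/n)'\sum_{i\in I_k}\omega(\widetilde Z_i),\qquad k_0<k\le n .$$
Under $\mathbb P^*$, standardized batch $k$ is independent of the past, and $g_k$ depends only on this batch and on $\mathcal G_{k-1}$. By induction, these batches are conditionally independent given $\mathcal G_n$, and batch $k$ has the same conditional law given $\mathcal G_n$ as given $\mathcal G_k$. We check three conditions.

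1. The conditional means $\mu_k=E^*[Y_k\mid\mathcal G_k]$ are martingale differences. By Lemma C.1, (C4) and the boundedness of $\gamma_m$,
$$\sum_kE^*\mu_k^2\le\frac Cn\sum_kE^*\gamma_m(X_k)\to0.$$
So $\sum\mu_k$ and $\sum\mu_k^2$ tend to $0$ in probability.
2. The variables $n(E^*[Y_k^2\mid\mathcal G_k]-E^*Y_k^2)$ are martingale differences, uniformly integrable by Lemma B.1. So $\sum E^*[Y_k^2\mid\mathcal G_k]\to\int_\varepsilon^1c'(\operatorname{Cov}\omega)c\,dt$ in probability.
3. By Lemma B.1, $\sum E^*[Y_k^2\mathbf 1\{|Y_k|>\delta\}]\to0$ for every $\delta>0$.

By Lindeberg's theorem, the conditional law of $\sum Y_k$ given $\mathcal G_n$ converges in probability to a fixed normal law. This proves the claim.

Take a subsequence realizing $\liminf_m\mathcal R_m^\iota$ on which $D\sqrt N(T_n-\theta)$ converges in law, jointly with (C3), to some $\tau$ in the one-point compactification. Put $O=(\Delta,U(\varepsilon),B_\xi)$. We have shown that $(B_\psi,B_\chi)$ is independent of $(\tau,b,O)$. By construction, $b$ is independent of $(\tau,O)$. Fatou's lemma gives
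$$\liminf_m\mathcal R_m^\iota\ge E\big[\mathcal L\ l\big(|\tau-D(b+\iota LU(1))|\big)\big].\tag{C5}$$

**Part 4.** The Gaussian limit problem.

Given $(b,\Delta,U(\varepsilon))$, the integrands in $\mathcal L$ are continuous Gaussian processes. Novikov's condition therefore holds on sufficiently short intervals, and $E\mathcal L=1$. Let $\mathbb Q$ be the probability with density $\mathcal L$. This density is a function of $(O,b,B_\psi,B_\chi)$. Hence, under $\mathbb Q$, the variable $\tau$ remains conditionally independent of $(b,B_\psi,B_\chi)$ given $O$.

By Girsanov's theorem and (C1), the following are independent under $\mathbb Q$:
$$b,\qquad\Delta-\varepsilon Hb,\qquad U(\varepsilon),\qquad\widehat B_\psi=B_\psi+\int_\varepsilon^\cdot U\,dt,\qquad\widehat B_\xi=B_\xi-\int_\varepsilon^\cdot H(b+LU)\,dt .$$
They have the original laws of $b,\Delta,U(\varepsilon),B_\psi,B_\xi$ respectively. Moreover $tU(t)=\varepsilon U(\varepsilon)+\widehat B_\psi(t)$.

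All these variables are jointly Gaussian. Given $O$, the target $b+\iota LU(1)$ is therefore Gaussian with a deterministic covariance $\Sigma_\varepsilon$. Anderson's lemma [14, Lemma 8.5] states that translating a centered Gaussian vector cannot decrease the expectation of a bowl-shaped loss. With (C5), it gives
$$\liminf_m\mathcal R_m^\iota\ge E\,\ell(\mathcal N(0,\Sigma_\varepsilon)).\tag{C6}$$

**Part 5.** Letting $\varepsilon\to0$.

The predictor $2H^{-1}(B_\xi(1)-B_\xi(1/2))$ has an error variance bounded in $\varepsilon$, so $\Sigma_\varepsilon$ is bounded. Take a sequence $\varepsilon\to0$ along which $\Sigma_\varepsilon\to\Sigma$, and fix $v$.

Gaussian conditional expectations are linear. So there is a predictor of $v'(b+\iota LU(1))$ of the form
$$c_1'\Delta+c_2'U(\varepsilon)+\int_\varepsilon^1w_\varepsilon'H^{-1}dB_\xi$$
with mean squared error at most $v'\Sigma_\varepsilon v+\varepsilon$. Put $W_\varepsilon(t)=\int_t^1w_\varepsilon(r)\,dr/r$. Decompose the error on the five independent components of Part 4 and drop the term in $U(\varepsilon)$. This gives
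$$v'\Sigma_\varepsilon v+\varepsilon\ \ge\ \frac1\varepsilon\Big|\varepsilon Hc_1+\int_\varepsilon^1w_\varepsilon-v\Big|^2+\varepsilon c_1'Hc_1+\int_\varepsilon^1\big[w_\varepsilon'H^{-1}w_\varepsilon+(W_\varepsilon-\iota v)'Q(W_\varepsilon-\iota v)\big]dt .$$
The left side is bounded, so the first two terms force $\int w_\varepsilon\to v$. The third shows that $w_\varepsilon$, extended by $0$, is bounded in $L^2$. Let $w$ be a weak limit point. As in Part 4 of Appendix B,
$$v'\Sigma v\ge\mathcal V_\iota(w)\ge v'P_\iota v .$$
Thus $\Sigma\ge P_\iota$. Letting $\varepsilon\to0$ in (C6) and applying Anderson's lemma once more yields $\liminf_m\mathcal R_m^\iota\ge E\,\ell(\mathcal N(0,P_\iota))$. ∎
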